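# THE LIMITS OF POSITIVELY WEIGHTED SOLUTIONS UNDER CONVEX VECTOR-VALUED CRITERIA

Claude

*Autonomous unpublished manuscript*

## Introduction

A minimizer of a strictly positive combination of several criteria is Pareto optimal, but even a convex problem may have optima which are not obtained in this way. Arrow, Barankin and Blackwell [1] showed that, in a compact convex set of cost vectors, the missing optima are limits of those obtained. Da Cunha and Polak [2, Theorem 4] proved the corresponding statement for the decisions themselves. They assumed that the constraint set is locally compact and that the problem is *regular*, meaning that no two solutions have the same cost. Without such hypotheses the statement can fail; see Durier [3].

When regularity is dropped, the solutions fall into convex classes of equal cost. The criteria do not distinguish between the members of a class, but positive weights may approach some members and stay away from others. In this paper we ask which subsets of a class can be singled out in this manner.

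If the constraint set is locally compact and the class is compact, the subset is always a continuum, that is, a nonempty compact connected set (Theorem 1). This contains the theorem of [2]. In a separable reflexive Banach space we list all the possible subsets, for every closed convex constraint set and every bounded class. They are either the class alone, or all its subcontinua, or all its closed subsets (Theorem 2). In any Banach space, local compactness is necessary as well as sufficient for the conclusion of [2] to hold for all regular convex problems (Theorem 3 and its corollary). Every continuum in a Euclidean space arises from two $C^\infty$ criteria without constraints (Theorem 4). For semialgebraic problems with a compact class, however, the answer depends on the number of criteria, and we determine it exactly (Theorem 5). For instance, a $k$-sphere, $k\ge1$, requires $k+2$ criteria.

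Connectedness of whole solution sets is classical [4], [5]. Lemma 1 localizes the usual argument by means of the nonsymmetric Nash product [6]. Nonconvergent central paths for smooth convex data were constructed in [7], [8]; Theorem 4 is in the same spirit, but prescribes the limit set. A discontinuous dependence of the solution on the weights, for two criteria on $\ell_2$, appears in [9]. For density theorems with infinitely many criteria, where points of continuity also play a part, see [10], [11]. We have not found the connectedness of the limit set, or any of the classifications, in the literature.

## I. The Accessible Part of a Class and Its Connectedness

Let $\mathcal X$ be a real Hausdorff linear topological space, let $A\subset\mathcal X$ be nonempty, closed and convex, and let $h:\mathcal X\to E^p$ be continuous with convex components. We call $(A,h)$ a *convex problem*. Inequalities between vectors are componentwise, and $e=(1,\dots,1)$.

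A point $\hat x\in A$ is a *solution* if $x\in A$ and $h(x)\le h(\hat x)$ imply $h(x)=h(\hat x)$. Let $\Lambda$ be the set of $\lambda\in E^p$ with positive components of sum 1, and let $P(\lambda)$ be the problem of minimizing $\langle\lambda,h(x)\rangle$ over $A$. As in [2], $L$ denotes the set of solutions, and $M\subset L$ the set of points which solve $P(\lambda)$ for some $\lambda\in\Lambda$.

**Definition 1:** The *class* of a solution $\hat x$ is $F=\{x\in A\mid h(x)=h(\hat x)\}$. Its *accessible part* is $S=F\cap\overline M$. The problem is *regular* if every class is a single point.

When a class is under discussion we normalize $h(\hat x)=0$ and write, for $\varepsilon>0$,
$$A_\varepsilon=\{x\in A\mid h(x)\le\varepsilon e\},\qquad M_\varepsilon=\{x\in M\mid h(x)<\varepsilon e\}.\tag{1}$$
Since $\hat x$ is a solution, $F=\bigcap_\varepsilon A_\varepsilon$. Thus $F$ is closed and convex. Either $F\subset M$ or $F\cap M=\emptyset$.

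**Definition 2:** Let $\mathcal X$ be a Banach space. The set $A$ is *boundedly weakly compact* if its intersection with every closed ball is weakly compact. A point $x\in A$ is a *point of continuity* of $A$ if every sequence in $A$ converging weakly to $x$ converges in norm.

**Lemma 1:** Give $\mathcal X$ any Hausdorff linear topology in which the $h^i$ are lower semicontinuous and $A_\varepsilon$ is compact. Then $M_\varepsilon$ is nonempty and connected.

**Proof:** For $\alpha\in\Lambda$ and $x\in A_\varepsilon$ put
$$\Phi(\alpha,x)=-\sum_{i=1}^p\alpha^i\log(\varepsilon-h^i(x))\in(-\infty,\infty].\tag{2}$$
This function is jointly lower semicontinuous, convex in $x$, and finite at $\hat x$. Hence the set $T(\alpha)$ of minimizers of $\Phi(\alpha,\cdot)$ is nonempty, compact and convex.

The minimum value is finite and concave on $\Lambda$, and so continuous. Therefore $T$ has a closed graph and, since $A_\varepsilon$ is compact, is upper semicontinuous. An upper semicontinuous map with nonempty connected values carries a connected set onto a connected set. It remains to show that $\bigcup_\alpha T(\alpha)=M_\varepsilon$.

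Let $x\in A$ with $h(x)<\varepsilon e$, and set $\lambda^i=\alpha^i/(\varepsilon-h^i(x))$. Suppose that $x\in T(\alpha)$ and $x'\in A$. For small $s>0$,
$$h(x+s(x'-x))\le h(x)+s\,(h(x')-h(x))<\varepsilon e .$$
Substituting the middle term for $h$ in (2) and differentiating at $s=0$, we get $\langle\lambda,h(x')-h(x)\rangle\ge0$. Thus $x\in M_\varepsilon$.

Conversely, let $x\in M_\varepsilon$. We can choose $\alpha\in\Lambda$ so that the above $\lambda$ is a positive multiple of a weight for which $x$ is optimal. Concavity of the logarithm then gives
$$\Phi(\alpha,x')\ge\Phi(\alpha,x)+\langle\lambda,h(x')-h(x)\rangle\ge\Phi(\alpha,x)$$
for all $x'\in A_\varepsilon$. So $x\in T(\alpha)$. ∎

**Theorem 1:** Let $F$ be a compact class of a convex problem. Suppose that either

(a) $A$ is locally compact, or

(b) $\mathcal X$ is a Banach space, $A$ is boundedly weakly compact, and every point of $F$ is a point of continuity of $A$.

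Then the accessible part of $F$ is a continuum.

**Proof:** (a) Let $W$ be a compact neighborhood of $F$ in $A$, and let $U$ be its interior relative to $A$. On the compact set $W\setminus U$ the function $\max_i h^i$ is positive, so $A_\varepsilon$ misses this set for some $\varepsilon>0$. Then $A_\varepsilon\cap U=A_\varepsilon\cap W$ is nonempty, open and closed in the convex set $A_\varepsilon$. Hence $A_\varepsilon\subset W$, and $A_\varepsilon$ is compact.

By Lemma 1 the sets $\overline{M_\delta}\subset A_\delta$, $0<\delta\le\varepsilon$, are nested continua. Their intersection is therefore a continuum contained in $F\cap\overline M$. Since $h$ is continuous, every point of $F\cap\overline M$ lies in every $\overline{M_\delta}$.

(b) The $h^i$ are weakly lower semicontinuous. Choose $R$ with $\|x-\hat x\|<R$ on $F$. If every $A_{1/n}$ were unbounded, convexity would give $x_n\in A_{1/n}$ with $\|x_n-\hat x\|=R$. A subsequence would converge weakly to a point of $F$, and hence in norm, which is impossible. So some $A_\varepsilon$ is bounded, and thus weakly compact.

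By Lemma 1, the intersection $Q$ of the weak closures of the sets $M_\delta$, $0<\delta\le\varepsilon$, is a weak continuum in $F$. As in (a), $S\subset Q$. By the Eberlein–Šmulian theorem [12, Chapter III], each point of $Q$ is the weak limit of a sequence in $M_\varepsilon$. It is then also the norm limit, so $Q=S$. Finally, the weak and norm topologies agree on the compact set $F$. ∎

**Remark:** For a regular problem, (a) gives $L\subset\overline M$. This is Theorem 4 of [2], here without local convexity of $\mathcal X$. Compactness of the class cannot be omitted. On the cone $A=\{(x,y,s)\mid x,s\ge0,\ y^2\le xs\}$ with $h=(s,-y)$, the ray $y=s=0$ is a class and $M$ is empty.

## II. Problems with a Prescribed Accessible Part

In this section $\mathcal X$ is a Banach space and $F$ is a nonempty, bounded, closed, convex subset of $A$. For the two lemmas we also fix a continuous affine function $f$ which vanishes on $F$ and is positive at some $z\in A$. Such an $f$ exists exactly when $A$ is not contained in the closed affine hull of $F$.

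**Definition 3:** A bounded sequence $v=(v_k)$ in $A$ is *adapted* if $f(v_k)\to0$ and
$$\bigcap_k\overline{\mathrm{co}}\,\big(F\cup\{v_j\mid j\ge k\}\big)=F.\tag{3}$$
We write $\omega(v)$ for the set of limits of sequences $y_i\in[v_{k_i},v_{k_i+1}]$ with $k_i\to\infty$. By (3), $\omega(v)\subset F$.

**Lemma 2:** For every adapted sequence $v$ there is a convex problem on $A$, with two Lipschitz criteria, in which $F$ is a class with accessible part $\omega(v)$. All its other classes are single points, and every $P(\lambda)$, $\lambda\in\Lambda$, has a solution.

**Proof:** After discarding finitely many terms, choose numbers $\varphi_k$ decreasing strictly to 0 with $|f(v_k)|<\varphi_k<f(z)$. Let $w_k$ be the point of $[v_k,z]$ at which $f=\varphi_k$. Then $\|w_k-v_k\|\to0$, so $w$ is adapted and $\omega(w)=\omega(v)$. Put $\Pi=\bigcup_k[w_k,w_{k+1}]$. The function $f$ maps $\Pi$ bijectively onto $(0,\varphi_1]$.

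Let $q$ be the continuous function which vanishes on $(-\infty,0]$, equals $\varphi_k^2$ at $\varphi_k$, is affine on each $[\varphi_{k+1},\varphi_k]$, and has slope $2\varphi_1$ beyond $\varphi_1$. It is convex, Lipschitz and strictly increasing on $[0,\infty)$, and $q'(0)=0$.

Let $D\subset\mathcal X\times E^1$ be the closed convex hull of $F\times\{0\}$ and the points $(w_k,\varphi_k^2)$. Every $(w,b)\in D$ satisfies $0\le f(w)\le\varphi_1$ and $b\ge q(f(w))$. We claim that
$$(w,q(f(w)))\in D\quad\text{if and only if}\quad w\in F\cup\Pi.\tag{4}$$
The "if" part is clear. For the converse, let $(w,b)\in D$ with $b=q(f(w))$.

If $\varphi_{k+1}\le f(w)\le\varphi_k$, then the affine function
$$b-(\varphi_k+\varphi_{k+1})f(w)+\varphi_k\varphi_{k+1}$$
vanishes at $(w,b)$. Its value at the $j$-th generator is $(\varphi_j-\varphi_k)(\varphi_j-\varphi_{k+1})$, and its value on $F\times\{0\}$ is $\varphi_k\varphi_{k+1}$. So it vanishes at two generators and has a positive lower bound on all the others. In convex combinations tending to $(w,b)$, the total weight of those others tends to 0. Since the generators are bounded, $w\in[w_k,w_{k+1}]$.

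If $f(w)=0$, then $b=0$. In convex combinations tending to $(w,0)$, the weight of each fixed generator $(w_k,\varphi_k^2)$ tends to 0. Hence $w\in F$ by (3). This proves (4).

Let $c$ exceed the Lipschitz constant of $q\circ f$ by 1, and define
$$h^1(x)=\inf_{(w,b)\in D}\big(b+c\|x-w\|\big),\qquad h^2(x)=\max\{-f(x),-\varphi_1\}.\tag{5}$$
Both functions are convex and Lipschitz. For $(w,b)\in D$,
$$b+c\|x-w\|-q(f(x))\ \ge\ \big(b-q(f(w))\big)+\|x-w\|.$$
Therefore $h^1\ge q\circ f$. Equality holds at $x$ exactly when $(x,q(f(x)))\in D$, that is, when $x\in F\cup\Pi$.

Consequently, if $\varphi$ is the point of $[0,\varphi_1]$ nearest to $f(x)$, then
$$h(x)\ge(q(\varphi),-\varphi),\quad\text{with equality if and only if }x\in F\cup\Pi.\tag{6}$$
The vectors $(q(\varphi),-\varphi)$, $0\le\varphi\le\varphi_1$, are pairwise incomparable and all are attained. Thus $L=F\cup\Pi$, and the classes are $F$ and the points of $\Pi$.

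By (6), the solutions of $P(\lambda)$ are the points of $L$ at which $\varphi=f(x)$ minimizes $\lambda^1q(\varphi)-\lambda^2\varphi$ on $[0,\varphi_1]$. A minimizer exists, and it is not 0 because $q'(0)=0$. Every $\varphi\in(0,\varphi_1]$ is a minimizer for some $\lambda\in\Lambda$, because $q$ has a positive subgradient there. Hence $M=\Pi$ and $F\cap\overline M=\omega(w)$. ∎

**Lemma 3:** Suppose that $F$ is separable and that some adapted sequence $(z_n)$ has no convergent subsequence. Then every closed subset $\Gamma$ of $F$, including the empty set, equals $\omega(v)$ for some adapted $v$.

**Proof:** Passing to a subsequence, we may assume that $\|z_n-z_m\|\ge3c>0$ for $n\ne m$. For any finite dimensional subspace $E$ we then have $\operatorname{dist}(z_n,E)>c$ for all large $n$. Otherwise $E$ would contain an infinite, bounded, $c$-separated set.

Let $Y_1\subset Y_2\subset\cdots$ be finite dimensional subspaces whose union is dense in the closed span of $F$ and the $z_n$.

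Suppose first that $\Gamma\ne\emptyset$. Choose $s_k\in\Gamma$ so that every tail of $(s_k)$ is dense in $\Gamma$. Let $E_k$ be the span of $Y_k$, $s_k$ and $s_{k+1}$, and choose $n_k$ increasing with $\operatorname{dist}(z_{n_k},E_k)>c$. The sequence
$$v=(s_1,z_{n_1},s_2,z_{n_2},\dots)$$
is adapted, and $\Gamma\subset\omega(v)$. A point $(1-\tau)s+\tau z_{n_k}$ with $s\in\{s_k,s_{k+1}\}$ is at distance at least $\tau c$ from $E_k$. If such points converge to $y$ with $k\to\infty$, then $\operatorname{dist}(y,E_k)\to0$ forces $\tau\to0$. Hence $y\in\Gamma$.

If $\Gamma=\emptyset$, take $v_k=z_{n_k}$, choosing $n_k$ in the same way with $E_k$ spanned by $Y_k$ and $z_{n_{k-1}}$. Convergence of points $(1-\tau)z_{n_{k-1}}+\tau z_{n_k}$ would again force $\tau\to0$. This would give a convergent subsequence of $(z_n)$, so $\omega(v)=\emptyset$. ∎

**Theorem 2:** Let $\mathcal X$ be a separable Banach space and let $A$ be closed, convex and boundedly weakly compact; the last condition is automatic if $\mathcal X$ is reflexive. Let $F\subset A$ be nonempty, bounded, closed and convex. As $h$ ranges over all convex problems on $A$ which have $F$ as a class, the accessible part of $F$ ranges over exactly the following sets:

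(i) $F$ alone, if $A$ lies in the closed affine hull of $F$;

(ii) all continua in $F$, if (i) does not apply, $F$ is compact, and every point of $F$ is a point of continuity of $A$;

(iii) all closed subsets of $F$, including the empty set, in every other case.

Each of these sets is obtained with two Lipschitz criteria.

**Proof:** (i) The choice $h^1=h^2=\operatorname{dist}(\cdot,F)$ makes $F$ a class. Now let $h$ be any problem with class $F$. Take $(x_n)_{n\ge1}$ dense in $F$, put $x_0=\sum 2^{-n}x_n\in F$, and let $g$ be a continuous subgradient of $h^i$ at $x_0$.

The numbers $g(x_n-x_0)$ are nonpositive, and $\sum2^{-n}g(x_n-x_0)=0$. So they all vanish, and $g$ is constant on the closed affine hull of $F$. Therefore $x_0$ minimizes each $h^i$ on $A$, and $F\subset M$.

(ii) Theorem 1(b) shows that only continua occur. Given a continuum $\Gamma\subset F$, connectedness provides finite $1/j$-chains in $\Gamma$ which start at any prescribed point and pass within $1/j$ of every point of $\Gamma$. Concatenating them for $j=1,2,\dots$, we obtain $v_k\in\Gamma$ such that
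$$\|v_{k+1}-v_k\|\to0,\qquad\text{every tail of }(v_k)\text{ is dense in }\Gamma.\tag{7}$$
This sequence is adapted and $\omega(v)=\Gamma$, so Lemma 2 applies.

(iii) An accessible part is always closed. By Lemmas 2 and 3, it suffices to find an adapted sequence with no convergent subsequence. If $F$ is not compact, take such a sequence in $F$.

Otherwise some $x\in F$ is the weak limit of a sequence $z_n\in A$ which stays at a positive distance from $x$. This sequence is bounded, has no convergent subsequence, and satisfies $f(z_n)\to0$. Any open halfspace containing $F$ contains a tail of $(z_n)$, so (3) follows from the separation theorem. ∎

## III. The Necessity of Local Compactness

For classes consisting of one point, we can dispense with the assumptions of separability and weak compactness.

**Theorem 3:** Let $A$ be a closed convex subset of a Banach space, and let $\hat x\in A$. The following are equivalent:

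(a) $\hat x\in\overline M$ for every convex problem on $A$ in which $\{\hat x\}$ is a class;

(b) $A$ is boundedly weakly compact and $\hat x$ is a point of continuity of $A$.

If (b) fails, there is a regular convex problem on $A$ with two Lipschitz criteria in which every $P(\lambda)$, $\lambda\in\Lambda$, has a solution and $\hat x\in L\setminus\overline M$.

**Proof:** Theorem 1(b) shows that (b) implies (a). Suppose that (b) fails, and put $F=\{\hat x\}$. By Lemmas 2 and 3, we need only find $f$ and an adapted sequence with no convergent subsequence. If $\hat x$ is not a point of continuity, the argument in Theorem 2(iii) supplies the sequence for any admissible $f$.

Suppose instead that $A$ is not boundedly weakly compact. By Šmulian's theorem [13, V.6.2], $A$ contains a decreasing sequence of nonempty, bounded, closed, convex sets $K_n$ with empty intersection. Choose $z_n\in K_n$. No subsequence of $(z_n)$ converges.

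To verify (3), suppose that $y\ne\hat x$ lies in $\overline{\mathrm{co}}(\{\hat x\}\cup K_n)$ for all $n$. Then
$$y=\lim\big(\hat x+\tau_n(k_n-\hat x)\big),\qquad k_n\in K_n,\quad 0\le\tau_n\le1 .$$
Along a subsequence, $\tau_n$ has a positive limit. Then $k_n$ converges along this subsequence to a point of $\bigcap K_n$, a contradiction.

It remains to choose $f$. Since $A$ is not contained in a line, there are two continuous linear functionals whose restrictions to $A-\hat x$ are linearly independent. Pass to a subsequence along which both converge on $z_n-\hat x$. A nontrivial combination $g$ of the two then satisfies $g(z_n-\hat x)\to0$, and does not vanish identically on $A-\hat x$. Take $f(x)=\pm g(x-\hat x)$, with the sign chosen so that $f$ is positive somewhere on $A$. ∎

**Corollary:** A closed convex subset $A$ of a Banach space is locally compact if and only if $L\subset\overline M$ for every regular convex problem on $A$.

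**Proof:** One direction is Theorem 1(a). If (b) of Theorem 3 holds at every point of $A$, then every bounded sequence in $A$ has a weakly convergent subsequence, and this subsequence converges in norm. So $A$ is locally compact. ∎

**Example:** Let $A$ be the set of controls $u\in L^2([t_0,t_f];E^m)$ with $|u(t)|\le1$ almost everywhere. It is weakly compact.

If $|\hat u(t)|=1$ almost everywhere, then $\hat u$ has maximal norm in $A$, and so is a point of continuity. Otherwise $|\hat u|\le1-\delta$ on a set of positive measure, for some $\delta>0$. Adding rapid oscillations of amplitude $\delta$ on this set shows that $\hat u$ is not a point of continuity.

Thus the controls with property (a) of Theorem 3 are exactly the bang-bang controls. Here the criteria range over all continuous convex functionals, not only integral costs.

## IV. Smooth and Semialgebraic Problems

The criteria (5) are not differentiable. We first show that smoothness does not restrict the continua which occur.

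**Theorem 4:** For every continuum $\Gamma\subset E^n$ there is a convex $C^\infty$ function $g(x,y)$ on $E^n\times E^1$ such that the problem $A=E^{n+1}$, $h=(g,-y)$ has a compact class with accessible part $\Gamma\times\{0\}$.

**Proof:** We may assume that $\Gamma$ lies in the closed unit ball $B$. Choose $v_k\in\Gamma$ as in (7). Let $\rho$ be the $C^\infty$ convex function which vanishes on $(-\infty,0]$ and has $\rho''(s)=e^{-1/s}$ for $s>0$. Put
$$y_k=4^{-k},\qquad\delta_k=y_k/8,\qquad\sigma_k(x,y)=y-y_k+\delta_k|x-v_k|^2 .$$
Choose $a_k\in(0,2^{-k}]$ decreasing so fast that
$$\rho'(1)\sum_{k>i}a_k\delta_k\le a_i\delta_i\,\rho'(y_i)/i\qquad\text{for all }i,\tag{8}$$
and define
$$g(x,y)=\rho(|x|^2-1)+\sum_{k\ge1}a_k\,\rho(\sigma_k(x,y)).$$
Each derivative of $\rho\circ\sigma_k$ is bounded on bounded sets, uniformly in $k$. Hence $g$ is convex and $C^\infty$. For $x\in B$ we have
$$y-y_k\le\sigma_k\le y-y_k/2.\tag{9}$$
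Since $g\ge0$ everywhere and $g>0$ for $y>0$, the set $F=B\times\{0\}=\{h=0\}$ is a class.

The set $M$ consists of the points at which $\nabla_xg=0$ and $\partial_yg>0$. For each $y>0$ it contains a point $(x,y)$, namely any minimizer of the coercive function $g(\cdot,y)$.

Let $(x,y)\in M$ and $c_k=a_k\delta_k\rho'(\sigma_k(x,y))$. The $c_k$ are nonnegative and not all zero, and
$$\rho'(|x|^2-1)\,x+\sum_kc_k(x-v_k)=0 .$$
Taking the scalar product with $x$ excludes $|x|>1$. Thus $x=\sum c_kv_k/\sum c_k$, and $y>0$ by (9).

Suppose that $y_{j+1}\le y<y_j$. By (9), we have $c_k=0$ for $k<j$, $\sigma_{j+2}\ge y_{j+2}$, and $\sigma_k<1$ for all $k$. So (8) gives $\sum_{k>j+2}c_k\le c_{j+2}/(j+2)$. Therefore
$$|x-v_j|\le\max\{|v_{j+1}-v_j|,\ |v_{j+2}-v_j|\}+\frac{2}{j+2},$$
which tends to 0 as $j\to\infty$. By (7), $F\cap\overline M=\Gamma\times\{0\}$. ∎

**Remark:** One cannot replace $C^\infty$ by analytic. An analytic $h$ which is constant on a segment is constant on the whole line, so a compact class of an unconstrained analytic problem is a point.

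Up to now two criteria have produced everything that can occur. This changes for *semialgebraic* problems, those in which $\mathcal X=E^N$ and both $A$ and the graph of $h$ are semialgebraic. We use the basic facts of semialgebraic geometry from [14]. A family $(C_a)_{a\in\Theta}$ is semialgebraic if $\Theta$ and $\{(a,x)\mid x\in C_a\}$ are semialgebraic.

**Definition 4:** For a compact semialgebraic set $\Gamma$, let $d(\Gamma)$ be the least dimension of the parameter set of a semialgebraic family of compact convex sets whose union is $\Gamma$.

We shall need the following theorem on limits of families ([15]; see also [16]).

(H) *Let $(C_a)_{a\in\Theta}$ be a semialgebraic family of nonempty compact subsets of a fixed ball, with $\Theta$ bounded. Then there is a semialgebraic family $(C'_b)_{b\in\Theta'}$ which contains every $C_a$ and is continuous in the Hausdorff metric, with $\Theta'$ compact and $\dim\Theta'\le\dim\Theta$. The set of $b$ for which $C'_b$ is not one of the $C_a$ has dimension less than $\dim\Theta$.*

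Replacing $\Theta'$ by the closure of the set of those $b$ for which $C'_b$ is one of the $C_a$, we may assume that every $C'_b$ is a Hausdorff limit of sets $C_a$.

**Theorem 5:** Let $\Gamma\subset E^n$ and $p\ge2$. The following are equivalent:

(a) for some $N\ge n$, the set $\Gamma\times\{0\}\subset E^N$ is the accessible part of a compact class of a semialgebraic convex problem with $p$ criteria;

(b) $\Gamma$ is a semialgebraic continuum, which is convex if $p=2$ and satisfies $d(\Gamma)\le p-2$ if $p\ge3$.

In (a) one can take $N=n+p$, $A$ compact, and $h$ linear.

**Proof:** Assume (a), and let $F$ be the class and $S$ its accessible part. The set $S$ is semialgebraic by the Tarski–Seidenberg theorem, and a continuum by Theorem 1. If $F\subset M$, then $S=F$ is convex and (b) holds. Suppose therefore that $F\cap M=\emptyset$.

Fix $\varepsilon$ with $A_\varepsilon$ compact, as in the proof of Theorem 1(a). Let $C_\lambda$ be the set of solutions of $P(\lambda)$ lying in $A_\varepsilon$. The nonempty $C_\lambda$, $\lambda\in\Lambda$, form a semialgebraic family of compact convex sets, with a parameter set of dimension at most $p-1$. Apply (H) to this family.

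Each $C'_b$ is a convex subset of $\overline M$. Each $x\in S$ is a limit of points $x_k\in C_{\lambda_k}$, and so lies in some $C'_b$ by compactness of $\Theta'$. Hence $S$ is the union of the nonempty sets $C'_b\cap F$. A set $C'_b$ which meets $F$ is not one of the $C_\lambda$, because $F\cap M=\emptyset$. Thus $d(S)\le p-2$.

If $p=2$, we must also show that $S$ is convex. Let $x\in S$ and $x_k\in C_{\lambda_k}$ be as above. The points of $F$ solve $P(\lambda)$ for every cluster point $\lambda$ of $(\lambda_k)$, so $\lambda$ is $(1,0)$ or $(0,1)$. They cannot solve both of these problems, since they would then solve $P((\frac12,\frac12))$. Say they solve the first.

The function $t\mapsto\min\{1,\operatorname{dist}(x,C_{(1-t,t)})\}$ is semialgebraic. It therefore has a limit as $t\downarrow0$, and this limit must be 0. It follows that
$$S=\{x\in F\mid \operatorname{dist}(x,C_{(1-t,t)})\to0\text{ as }t\downarrow0\}.$$
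This set is convex, since the distance to a convex set is a convex function.

Now assume (b). Put $d=p-2$ and $\Delta=\{\theta\in E^{p-1}\mid\theta\ge0,\ \sum\theta^i=1\}$. We first construct a continuous semialgebraic family $(\Gamma_\theta)_{\theta\in\Delta}$ of nonempty compact convex sets with union $\Gamma$. If $p=2$, then $\Delta$ is a point and we take $\Gamma$ itself.

Let $p\ge3$. Take a family as in Definition 4, discard its empty members, and make its parameter set bounded by a semialgebraic homeomorphism. By (H) we may replace it by a continuous family of convex subsets of $\Gamma$ over a compact parameter set of dimension at most $d$. Triangulating this parameter set, we obtain finitely many continuous semialgebraic families, each indexed by $[0,1]^d$, which together cover $\Gamma$.

We join the face $\{1\}\times[0,1]^{d-1}$ of each family to the face $\{0\}\times[0,1]^{d-1}$ of the next by the following homotopy:

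1. contract the parameter linearly to a point, which leaves a single convex set;
2. shrink this set homothetically to one of its points;
3. move that point along a semialgebraic path in the connected set $\Gamma$;
4. perform steps 2 and 1 in reverse for the next family.

All the sets used are convex subsets of $\Gamma$. The result is a continuous semialgebraic family over a $d$-dimensional box, which is semialgebraically homeomorphic to $\Delta$.

In $E^n\times E^{p-1}\times E^1$ define
$$G=\{(x,\tau\theta,|\tau\theta|^2)\mid 0\le\tau\le1,\ \theta\in\Delta,\ x\in\Gamma_\theta\},\qquad A=\mathrm{co}\,G,\qquad h(x,u,s)=(s,-u).$$
The set $A$ is compact and, by Carathéodory's theorem, semialgebraic. On $A$ we have $s\ge|u|^2$, so $h\le0$ implies $u=0$ and $s=0$. Thus $F=\mathrm{co}\,\Gamma\times\{0\}$ is a class.

Write $\lambda=(\lambda^0,\lambda')\in\Lambda$. On $G$ the weighted cost is $\lambda^0|u|^2-\langle\lambda',u\rangle$. This has a unique minimizer $u(\lambda)$ on $\{u\ge0,\ \sum u^i\le1\}$, and $u(\lambda)\ne0$. The solutions of $P(\lambda)$ form the convex hull of the minimizers in $G$, which is
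$$\Gamma_\theta\times\{(u,|u|^2)\},\qquad u=u(\lambda),\quad\theta=u\Big/\sum u^i .\tag{10}$$
Hence $F\cap\overline M\subset\Gamma\times\{0\}$.

Conversely, every $u>0$ with $\sum u^i<1$ equals $u(\lambda)$ for $\lambda$ proportional to $(1,2u)$. Given $x\in\Gamma_\theta$, choose $\theta_k>0$ in $\Delta$ tending to $\theta$, and $x_k\in\Gamma_{\theta_k}$ tending to $x$. Taking $u=\theta_k/(k+1)$ in (10), we get $(x,0,0)\in\overline M$. ∎

**Corollary:** For $k\ge1$, the least number of criteria with which a round $k$-sphere is the accessible part of a compact class of a semialgebraic convex problem is $k+2$.

**Proof:** With one criterion the accessible part is the class itself, which is convex. The only nonempty convex subsets of a sphere are points, so $d=k$, and Theorem 5 applies. ∎

It is the number $d$, rather than the dimension, that matters. A bounded circular cylinder is a one-parameter union of segments and needs three criteria, while a 2-sphere needs four.

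## Conclusion

Each of the two hypotheses in the density theorem of [2] has a definite role. Local compactness ensures that the accessible part of a compact class is nonempty and connected, and in Banach spaces it is necessary for the density theorem to hold for all regular convex problems. Regularity reduces this continuum to the whole class. Without regularity, the continuum can be arbitrary even for $C^\infty$ criteria, whereas for semialgebraic data it is limited by the number of criteria.

We have not classified the accessible parts of unbounded classes. When $A$ is not boundedly weakly compact, our classification covers only classes consisting of one point. The converse statements of Section III are proved only for Banach spaces.
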